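\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Coded}{\mathsf{CODE}}
\newcommand{\Route}{\mathsf{ROUTE}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{On the Quadratic Speedup of Coded Broadcast\\ in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source must deliver $k$ packets to all vertices of a known undirected network whose edges carry one packet per direction per round. Emdin, Guerraoui, and Paramonov determined the optimal completion time $\tau$ with network coding. They showed that routing takes $O(\tau\log n)$ rounds on $n$ vertices, and gave a lower bound of $3/2$ on the worst-case ratio between the two times.

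We determine the worst-case routing time as a function of $\tau$, up to a constant factor. First, we construct simple graphs on which every routing scheme needs $\Omega(\tau^2)$ rounds, for arbitrarily large $\tau$. Second, we show that these graphs are extremal: every instance has a routing scheme with $O(\tau^2)$ rounds, however large $n$ and $k$ are. This is an existence result, and the scheme never splits a packet. Thus the largest speedup that coding can give is exactly quadratic. Finally, we show that directed networks admit no such bound, even when coding takes two rounds.
\end{abstract}

\section{Introduction}

Network coding allows a vertex to send functions of the packets it has received~\cite{ACLY00}. For broadcast, this does not increase the throughput: by a theorem of Edmonds~\cite{Edmonds73}, forwarding along spanning trees already achieves the best rate. It can, however, reduce the time needed to deliver a fixed set of packets. Emdin, Guerraoui, and Paramonov~\cite{EGP26} recently proved that the saving is at most a factor $O(\log n)$ in undirected $n$-vertex networks.

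Their bound says little when the network is large and the coded broadcast is fast. If coding finishes in ten rounds, it leaves open whether routing finishes in any bounded number of rounds. A small example shows what is involved.

\paragraph*{Receivers become sources.}
Join a source to $N$ relays, where $N$ is much larger than $k\ge2$. For every set of $k$ relays, add a receiver adjacent to these relays. The source can send each relay one symbol of a code in which any $k$ symbols determine the input, and all receivers then decode after two rounds. Forwarding packets away from the source is much slower. Some $k$ relays are sent the same sequence of packets, and their common receiver waits at least $k$ rounds.

But packets can also travel back. Let the source send one packet to each relay, using every packet at least $k$ times. After two rounds, each receiver whose relays got distinct packets knows the whole input. Every relay has at least $k$ such neighbors, so it knows the input after round three. Round four serves all other receivers.

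\paragraph*{The cost of repair.}
In this example routing repairs its mistakes through the vertices that happened to be served well. To separate routing from coding, a network must make such repairs both slow and frequent. Yet every vertex is a receiver, so no part of the network can be made hard to reach for the code. We ask how far this can be pushed.

\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering\emph{If coding completes a broadcast in $T$ rounds, how many rounds can routing need?}}}
\end{center}

For undirected networks the answer is $\Theta(T^2)$.

\section{Model and problem}\label{sec:model}

We use the model of~\cite{EGP26}. An instance consists of a connected undirected graph $G=(V,E)$ on $n\ge2$ vertices, a source $s$, and $k$ packets of $B\ge\lceil\log_2 n\rceil$ bits, initially held by $s$. In a round, each edge carries one $B$-bit message in each direction. Schemes are deterministic and are designed with full knowledge of $G$. Every vertex must learn all $k$ packets. We write $[k]=\{1,\dots,k\}$.

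\paragraph*{Schemes.}
A \emph{coding scheme} may send any function of what the sender knows. A \emph{routing scheme} fixes a packet index for each round and each direction of each edge, and that packet is sent if the sender holds it. Vertices keep all packets they receive. The optimal completion times are $\Coded$ and $\Route$, and $\Route/\Coded$ is the \emph{coding gap}.

\paragraph*{The parameter $\tau$.}
Let $\tau$ be the least $T$ such that, for each vertex $v$ considered on its own, all $k$ packets can be routed from $s$ to $v$ in $T$ rounds. By max-flow min-cut in the time-expanded network, this is the temporal-cut parameter of~\cite{EGP26}. Theorems~1 and~4 of that paper state that $\Coded=\tau$.

\section{Our results}\label{sec:results}

Our starting point is a family of networks on which coding is quadratically faster than routing.

\begin{theorem}[Lower Bound]\label{thm:lower}
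For every integer $h\ge2$ there is an instance on a simple undirected graph with $2^{O(h^4\log h)}$ vertices such that
\[
  \Coded\le 8h+1\qquad\text{and}\qquad \Route>h^2 .
\]
\end{theorem}

In particular the coding gap is unbounded, and the routing bound of~\cite{EGP26} cannot be improved to $O(\tau)$. One might expect still larger graphs to give a larger routing time for the same $\tau$. They do not.

\begin{theorem}[Routing Upper Bound]\label{thm:upper}
There is an absolute constant $C$ such that every undirected instance satisfies $\Route\le C\tau^2$.
\end{theorem}

Together with~\cite{EGP26}, this gives $\Route=O(\tau\cdot\min\{\tau,\log n\})$, an improvement whenever $\tau=o(\log n)$. Our proof uses a local lemma, and we do not claim that the scheme can be found in polynomial time. The two theorems answer the question above.

\begin{theorem}[Quadratic Speedup]\label{thm:gap}
The maximum of $\Route$ over all undirected instances with $\Coded\le T$ is $\Theta(T^2)$. The largest coding gap among these instances is $\Theta(T)$.
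\end{theorem}

Edmonds' theorem also holds in directed networks, where an arc carries messages in one direction only. Theorem~\ref{thm:upper} has no analogue there, as we prove in Appendix~\ref{app:directed}.

\begin{theorem}[Directed Networks]\label{thm:directed}
For every integer $R\ge1$ there is a directed instance with $\Coded\le2$ and $\Route>R$.
\end{theorem}

Our bounds are tight as functions of $\tau$. As a function of $n$, Theorem~\ref{thm:lower} gives a gap of $\Omega((\log n/\log\log n)^{1/4})$, and we make no claim of tightness in that parameter.

\section{Related work}\label{sec:related}

\subsection{Coding gaps for completion time}

Table~\ref{tab:gaps} compares our results with earlier bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Problem & Graph & Gap LB & Gap UB & References\\
\midrule
$\ell$ unicasts, unit packets & undirected & $\log^{\Omega(1)}\ell$ & $O(\log^2\ell)$ & \cite{HWZ20}\\
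Broadcast & undirected & $3/2$ & $O(\log n)$ & \cite{EGP26}\\
Broadcast & undirected & $\Omega(\tau)$ & $O(\tau)$ & this paper\\
Broadcast with $\Coded\le2$ & directed & unbounded & & this paper\\
\bottomrule
\end{tabular}
\caption{Coding gaps for completion time.}\label{tab:gaps}
\end{table}

The closest work is~\cite{EGP26}. Its routing scheme uses a lemma of Chuzhoy, Parter, and Tan~\cite{CPT20} to halve the number of uninformed vertices under consideration, and therefore has about $\log n$ levels. We use the same path systems, but a different measure of progress. The bound of Haeupler, Wajc, and Zuzic~\cite{HWZ20} is, like ours, independent of $n$, but it grows with the number of receivers. When the topology is unknown, a recent randomized algorithm broadcasts within a factor $O(\log^3 n)$ of the optimum~\cite{UOB26}.

\subsection{Network design}

Agarwal and Charikar~\cite{AC04} related throughput coding gaps to integrality gaps for Steiner trees. The gadget in our lower bound adapts an idea from the directed Steiner tree example of Zosin and Khuller~\cite{ZK02}: each terminal is served by changing one coordinate of a label, and different terminals need different coordinates. We have to make this idea work in an undirected graph in which all vertices are terminals and paths may be longer by an unbounded factor.

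For undirected graphs, Gholami and Hajiaghayi~\cite{GH26} round fractional solutions with a loss in both cost and length that is logarithmic in the number of requests. They also prove a matching integrality gap for the cost-distance problem. That example uses unequal demands and a sum of path lengths, whereas broadcast has one deadline for all vertices.

\section{Techniques overview}\label{sec:overview}

\paragraph*{Lower bound.}
The network is a tree of \emph{blocks} of depth $2h$. Each block has narrow \emph{gates}, indexed by long labels, and each child of the block is attached to the gates whose label has a given value in a given coordinate. To serve one child, we change that coordinate for every packet. This takes three rounds per level, so each vertex can be served separately in $O(h)$ rounds, and hence all of them can be served at once by a code.

A routed packet must reach all children, and on average it can use only a few gates. In a short time its label changes in only a few coordinates, so it reaches few grandchildren quickly. The others wait $2h$ rounds. This delay occurs $\Omega(h)$ times along a random branch. Each block also has a \emph{hub} at distance $h$, which ensures that the auxiliary vertices can be served too. A coded broadcast pays for this distance only at the end.

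\paragraph*{Routing upper bound.}
We build the schedule backwards. Each vertex has about $r\approx k/\tau$ edge-disjoint paths to $s$ of length at most $\tau$, and it gradually claims prefixes of these paths. In each stage a vertex either extends a quarter of its prefixes by one edge, or hands its demand to other vertices and leaves. There are therefore $O(\tau)$ stages, regardless of $n$.

Two obstacles must be overcome to implement a stage in $O(\tau)$ rounds. First, arbitrarily many vertices may leave at once. We let them share each packet through small-depth stars, formed where their prefixes meet. Second, the prefixes claimed in different stages accumulate on edges. We remove a random set of vertices to restore the load. A union bound would depend on $n$, and the usual local lemma would depend on $k$. We use a variant that tolerates a small fraction of failures around each vertex.

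\section{Main Proofs}\label{sec:proofs}

\subsection{Lower Bound}\label{sec:lower}

Fix $h\ge2$ and put
\[
  m=2h,\qquad p=8h^2,\qquad q=16h^3,\qquad k=p^{qm}.
\]
A \emph{label} is a tuple $\varphi=(\varphi_1,\dots,\varphi_m)$ of functions $\varphi_j\colon[q]\to[p]$, called its \emph{components}. There are $k$ labels. The \emph{distance} between $\varphi$ and $\psi$ is the number of pairs $(j,t)$ with $\varphi_j(t)\ne\psi_j(t)$.

A \emph{block} of depth $i\in\{0,\dots,m\}$ is a sequence $\beta=((t_1,a_1),\dots,(t_i,a_i))$ of elements of $[q]\times[p]$. For $i<m$, its children are its $pq$ extensions by one pair. Let
\[
  \Lambda_\beta=\{\varphi:\varphi_j(t_j)=a_j\text{ for all }j\le i\},\qquad\text{so that }|\Lambda_\beta|=k/p^i.
\]

\paragraph*{The graph.}
A \emph{bag} is a clique on $k$ vertices. To \emph{link} two bags is to add all edges between them. For each block $\beta$ of depth $i$ we create the following.
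\begin{enumerate}
\item A bag $\In(\beta,\varphi)$ for each $\varphi\in\Lambda_\beta$. If $i<m$, two of these bags are linked when their labels have distance one and differ in component $i+1$.
\item If $i<m$, a bag $\Out(\beta,\varphi)$ for each $\varphi\in\Lambda_\beta$. It is joined to $\In(\beta,\varphi)$ by a matching of $p^{i+1}$ edges, the \emph{gate} of $\beta$ with label $\varphi$. It is also linked to $\In(\beta',\varphi)$ for each child $\beta'$ with $\varphi\in\Lambda_{\beta'}$.
\item One further bag, the \emph{hub} of $\beta$. Each $\In$-bag and each $\Out$-bag of $\beta$ is joined to the hub by a \emph{spoke}, which is a chain of $h$ links through $h-1$ new bags. These new bags inherit the label of the $\In$- or $\Out$-bag.
\end{enumerate}
The source $s$ is a new vertex, adjacent to all vertices in the $\In$-bags of the root block. The graph is simple and connected. It has $O((pq)^m hk^2)=2^{O(h^4\log h)}$ vertices. The gates of a non-leaf block contain $kp$ edges in total.

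\begin{lemma}\label{lem:fast}
This instance has $\tau\le8h+1$.
\end{lemma}

\begin{proof}
Fix a vertex $v$ created for the block $\beta=((t_1,a_1),\dots,(t_i,a_i))$, and let $\beta_j$ be the ancestor of $\beta$ of depth $j$. Index the packets by the labels. Let $\varphi^{(j)}$ be obtained from $\varphi$ by setting $\varphi_l(t_l)$ to $a_l$ for all $l\le j$. We move one copy of each packet, keeping different packets at different vertices from round one until the last step. This ensures that edge capacities are respected.

In round one, $s$ sends packet $\varphi$ to $\In(\beta_0,\varphi)$. Then, for $j=0,\dots,i-1$, the packet makes the three moves
\[
  \In(\beta_j,\varphi^{(j)})\to\In(\beta_j,\varphi^{(j+1)})\to\Out(\beta_j,\varphi^{(j+1)})\to\In(\beta_{j+1},\varphi^{(j+1)}).
\]
The first move follows a link or stays inside a bag. Exactly $p^{j+1}$ packets share the label $\varphi^{(j+1)}$, so this move can place them on distinct edges of the gate.

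After $1+3i$ rounds all packets are in $\In$-bags of $\beta$. They reach the hub in $h$ more rounds. If $v$ is not in the hub, they continue along the spoke leading to the bag of $v$, for at most $h$ rounds. The last move follows links, so all packets can be sent to $v$ itself. The total is at most $1+3m+2h=8h+1$.
\end{proof}

Let $U_\beta$ be the set of vertices created for $\beta$ and its descendants. A walk can enter $U_\beta$ only at an $\In$-bag of $\beta$. We need two properties of walks that visit no hub.
\begin{itemize}
\item[(W1)] Each step between labeled vertices changes the label by distance at most one.
\item[(W2)] Let $\beta$ have depth $i$, and let the walk end in $U_{\beta'}$ for a child $\beta'$ of $\beta$. If it starts in an $\In$-bag of $\beta$ or outside $U_\beta$, then it crosses a gate of $\beta$. Moreover, the label of the last such gate agrees with the final label in component $i+1$.
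\end{itemize}
The first is immediate. For the second, consider the $\Out$-bags of $\beta$, the inner bags of their spokes, and the sets $U_{\beta'}$ of all children. Without visiting a hub, a walk can enter or leave this region only through a gate of $\beta$. Inside the region, only components $i+2,\dots,m$ can change.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:fast}, it remains to rule out a routing scheme with $R\le h^2$ rounds. Such a scheme must deliver every packet to every vertex.

Choose a packet uniformly at random. Let $\sigma_\beta$ be the first round after which a vertex of $U_\beta$ holds it. For a non-leaf block $\beta$, let $F_\beta$ be the set of labels of the gates of $\beta$ over which it is sent. These gates make at most $2kpR$ transmissions, so
\begin{equation}\label{eq:gates}
  \E|F_\beta|\le2pR .
\end{equation}
Independently, choose a uniformly random branch $\beta_0,\dots,\beta_m$ of the tree of blocks. We have $1\le\sigma_{\beta_0}\le\dots\le\sigma_{\beta_m}\le R$. We claim that, for $0\le i\le m-2$,
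\begin{equation}\label{eq:delay}
  \Pr[\sigma_{\beta_{i+2}}<\sigma_{\beta_i}+2h]\le\tfrac12 .
\end{equation}

Fix the packet and $\beta_{i+1}$, and let $(t,a)$ be the pair that extends $\beta_{i+1}$ to $\beta_{i+2}$. Put $X=F_{\beta_i}\cap\Lambda_{\beta_{i+1}}$. Suppose the event in~\eqref{eq:delay} occurs. Start at a vertex that receives the packet first within $U_{\beta_{i+2}}$, and trace first arrivals back to $s$. Take the maximal final segment of the resulting path that lies in $U_{\beta_i}$. It runs from an $\In$-bag of $\beta_i$ to an $\In$-bag of $\beta_{i+2}$. Arrival times strictly increase along it, so it has fewer than $2h$ edges. Every hub is at distance at least $h$ from every $\In$-bag, so the segment visits no hub.

Apply (W2) to $\beta_i$ and to $\beta_{i+1}$, and let $\varphi$ and $\psi$ be the labels of the respective last gates. The final label lies in $\Lambda_{\beta_{i+2}}$. Therefore
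\[
  \varphi\in X,\qquad \psi\in F_{\beta_{i+1}},\qquad \psi_{i+2}(t)=a .
\]
By (W1), the distance between $\varphi$ and $\psi$ is less than $2h$.

We count the pairs $(t,a)$ for which such labels exist. At most $q|X|$ pairs have the form $(t,\varphi_{i+2}(t))$ with $\varphi\in X$. A label $\psi$ at distance less than $2h$ from some member of $X$ contributes fewer than $2h$ further pairs. The count is thus at most $q|X|+2h|F_{\beta_{i+1}}|$, out of $pq$ equally likely pairs.

Now average over the packet and $\beta_{i+1}$. Each label in $\Lambda_{\beta_i}$ belongs to $\Lambda_{\beta'}$ for exactly a $1/p$ fraction of the children $\beta'$. Hence~\eqref{eq:gates} gives $\E|X|\le2R$, and the probability in~\eqref{eq:delay} is at most
\[
  \frac{q\cdot2R+2h\cdot2pR}{pq}=\frac{2R}{p}+\frac{4hR}{q}\le\frac14+\frac14 .
\]
This proves the claim. Summing over the $h$ indices $i=0,2,\dots,m-2$ yields $\E\,\sigma_{\beta_m}\ge1+h\cdot h>R$, a contradiction.
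\end{proof}

\subsection{Tools for Routing}\label{sec:tools}

Fix an undirected instance and write $T=\tau$. We use the following known results.
\begin{itemize}
\item[(F1)] Every $v\ne s$ has $\lceil k/T\rceil$ edge-disjoint simple paths to $s$, each of length at most $T$ \cite[Section~6.3]{EGP26}.
\item[(F2)] Let $s\in S\subseteq V$ and $|S|\ge2$. There is a family of simple paths of length at most $4T$, each joining two distinct vertices of $S$, such that every vertex of $S\setminus\{s\}$ is an endpoint of at least $\lceil k/T\rceil$ paths and every edge lies on at most four. This is derived in \cite[Section~6.3]{EGP26} from \cite[Lemma~6.6]{CPT20}.
\item[(F3)] Given finitely many probability distributions on simple paths of length at most $\ell$, one can pick a path from the support of each so that the load of every edge is at most its expected load plus $\ell$~\cite{KLRTVV87}.
\item[(F4)] Packets with prescribed simple paths of length at most $\ell$, at most $c$ of which use any edge, can be delivered in $O(c+\ell)$ rounds~\cite{LMR94}.
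\end{itemize}
The combination of (F3) and (F4) is due to Srinivasan and Teo~\cite{ST01}. We also use the integrality of maximum flows to round fractional assignments subject to integer capacities.

Our first lemma performs the merging step of~\cite{Marathe98,CPT20} for many sets at once.

\begin{lemma}[Grouping]\label{lem:group}
Let $j\ge1$, and suppose we are given at most $k$ subsets of $V$, each containing $s$, with repetitions allowed. Each subset can be partitioned into \emph{groups}, and each group assigned a connected subgraph of $G$ containing it, so that:
\begin{itemize}
\item every group has at most $3^j$ members, and every group without $s$ has at least $2^j$;
\item every subgraph has at most $4\cdot3^jT$ edges;
\item every edge lies in at most $12jT$ subgraphs, counted over all the subsets.
\end{itemize}
\end{lemma}

\begin{proof}
First let $j=1$. Apply (F2) to each subset $S\ne\{s\}$, and let each $v\in S\setminus\{s\}$ pick one of its paths uniformly at random. A path can be picked by two vertices, so the expected load of an edge, over all subsets, is at most $k\cdot8/\lceil k/T\rceil\le8T$. By (F3) there is a choice with load at most $12T$.

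View the paths chosen for $S$ as edges of a graph on $S$. Only $s$ can be isolated, in which case it forms its own group. A minimal edge cover of the non-isolated vertices consists of disjoint stars. In each star, split the leaves into pairs. The center joins the leftover leaf if there is one, and one of the pairs otherwise. This gives groups of two or three vertices. Assign to a group the union of the paths from its at most two leaves to the center. No chosen path is assigned twice.

For larger $j$, pick one representative of each group, taking $s$ in its own group. Repeat the construction on the representatives, and merge the corresponding groups and subgraphs. After $j$ iterations a subgraph is a union of at most $2(1+3+\dots+3^{j-1})<3^j$ chosen paths, and all three bounds follow.
\end{proof}

A \emph{demand} is a family $D=(D_v)_{v\ne s}$ of subsets of $[k]$, and its \emph{size} is $\max_v|D_v|$. We say that $D$ \emph{reduces} to $D'$ in $t$ rounds if, once every $v$ holds the packets in $D'_v$, another $t$ rounds of routing suffice for every $v$ to hold those in $D_v$. The source always holds all packets. Reductions compose, and their times add. Our task is to reduce the full demand to the empty one.

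\begin{lemma}[Halving]\label{lem:halve}
A demand $D$ of size at most $\Delta$ reduces in $O(T)$ rounds to a demand $D'$ of size at most $\lceil\Delta/2\rceil$ with $D'_v\subseteq D_v$ for all $v$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:group} with $j=1$ to the sets $\{s\}\cup\{v:c\in D_v\}$, for $c\in[k]$. A group containing $s$ has leader $s$. If each other group picks a uniformly random leader, every $v\ne s$ leads at most $\Delta/2$ groups in expectation. By flow integrality, leaders can be chosen so that each $v\ne s$ leads at most $\lceil\Delta/2\rceil$ groups. Let $D'_v$ consist of the packets for which $v$ is a leader. Each leader sends the packet to the at most two other members inside the subgraph of the group. By (F4) this takes $O(T)$ rounds.
\end{proof}

The next lemma will let arbitrarily many vertices share a packet. Its weights come from the progressive filling procedure familiar from max-min fair allocation.

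\begin{lemma}[Stars]\label{lem:stars}
Consider a bipartite graph with sides $X$ and $W$ in which every $v\in X$ has exactly $2d$ neighbors, where $d\ge1$. There are weights $y_v>0$, sets $N'(v)\subseteq N(v)$ of size $d$, and disjoint subsets of $X$, called \emph{stars}, such that:
\begin{enumerate}
\item[(a)] $\sum_{v:\,w\in N'(v)}y_v\le1$ for every $w\in W$;
\item[(b)] each star has total weight at least $1/2$, and its members have a common neighbor, its \emph{center};
\item[(c)] each vertex of $X$ outside the stars has a \emph{parent} in a star, with which it shares a neighbor, and no vertex is the parent of more than four others.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each edge $vw$ a value $x_{vw}$, initially zero, which grows at unit speed until one of its endpoints stops. A vertex $w\in W$ stops when the values on its edges sum to one. Call such a vertex \emph{tight}, and let $\lambda_w>0$ be its stopping time. If $w$ never stops, put $\lambda_w=\infty$. A vertex $v\in X$ stops as soon as at least $d$ of its neighbors have stopped. This happens at a time $y_v\le1$. In the end, $x_{vw}=\min\{y_v,\lambda_w\}$.

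Let $A(v)$ consist of $d$ neighbors of $v$ with the smallest stopping times, and put $N'(v)=N(v)\setminus A(v)$. If $w\in N'(v)$, then $x_{vw}=y_v$, which gives (a). If $w\in A(v)$, then $w$ is tight and $x_{vw}=\lambda_w$. Hence a tight $w$ belongs to $A(v)$ for at most $1/\lambda_w$ vertices $v$.

Scan the tight vertices $w$ in any order. Consider the neighbors $v$ of $w$ that are not yet in a star. If their values $x_{vw}$ sum to at least $1/2$, make them a star with center $w$. Since $y_v\ge x_{vw}$, (b) holds. After the scan, the edges from any tight $w$ to members of stars have total value at least $1/2$.

Let each $v$ outside the stars pick $w\in A(v)$ uniformly, and then pick a star member $u\in N(w)$ with probability proportional to $x_{uw}$. Given $w$, this probability is at most $2x_{uw}\le2\lambda_w$. The expected number of vertices that pick $u$ is therefore at most
\[
  \sum_{\text{tight }w\in N(u)}\frac1{\lambda_w}\cdot\frac1d\cdot2\lambda_w\le4 .
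\]
Flow integrality gives (c).
\end{proof}

Our last tool is a version of the Lov\'asz Local Lemma~\cite{EL75} in which some bad events may occur. It is in the spirit of the partial resampling results of Harris and Srinivasan~\cite{HS19}. We include a direct proof of the form we need.

\begin{lemma}[Local lemma with budgets]\label{lem:lll}
Let $(\xi_i)_{i\in I}$ be finitely many independent random variables, and let $\eta>0$. Consider a finite family of events, with repetitions allowed. Each event $\mathcal E$ is determined by the variables in a set $I(\mathcal E)$, and has an \emph{owner} in $I(\mathcal E)$ and a weight $\omega(\mathcal E)\ge0$. Suppose that
\begin{equation}\label{eq:lll}
  \sum_{\mathcal E:\,i\in I(\mathcal E)}\omega(\mathcal E)\Pr[\mathcal E]\,(1+\eta)^{|I(\mathcal E)|}\le\eta\qquad\text{for all }i\in I .
\end{equation}
Then there is an outcome in which, for every $v\in I$, the events that occur and are owned by $v$ have total weight less than one.
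\end{lemma}

\begin{proof}
For $A\subseteq I$, let $g_v(A)$ be the total weight of the occurring events $\mathcal E$ with owner $v$ and $I(\mathcal E)\subseteq A$. Define
\[
  f_v(A)=\max\{0,1-g_v(A)\},\qquad f(A)=\prod_{v\in I}f_v(A),\qquad Z(A)=\E f(A).
\]
Each $f_v(A)$ is nonincreasing in $A$, depends only on the variables in $A$, and equals one if $v\notin A$. We show by induction on $|A|$ that $Z(A\setminus\{i\})\le(1+\eta)Z(A)$ for $i\in A$.

Put $A'=A\setminus\{i\}$. Changing the factors one at a time gives
\[
  f(A')-f(A)\le\sum_v\bigl(f_v(A')-f_v(A)\bigr)\prod_{u\ne v}f_u(A')
  \le\sum_{\mathcal E:\,i\in I(\mathcal E)\subseteq A}\omega(\mathcal E)\,\one_{\mathcal E}\,f(A\setminus I(\mathcal E)).
\]
The second inequality uses monotonicity, and the fact that the factor of the owner of $\mathcal E$ in $f(A\setminus I(\mathcal E))$ equals one. The event $\mathcal E$ is independent of $f(A\setminus I(\mathcal E))$. By induction, $Z(A\setminus I(\mathcal E))\le(1+\eta)^{|I(\mathcal E)|-1}Z(A')$. Taking expectations and using~\eqref{eq:lll}, we obtain
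\[
  Z(A')-Z(A)\le\frac{\eta}{1+\eta}Z(A'),
\]
which completes the induction. As $Z(\emptyset)=1$, it follows that $Z(I)>0$. In some outcome, all factors $f_v(I)$ are therefore positive.
\end{proof}

\subsection{Routing Upper Bound}\label{sec:upper}

Every vertex is within distance $T$ of $s$. If $k<64T$, pipelining the packets down a breadth-first search tree takes $O(T)$ rounds. Otherwise, let $r$ be the largest multiple of $64$ that is at most $k/T$, so that
\[
  64\le r\le k\le2rT .
\]
By (F1), fix $r$ edge-disjoint paths of length at most $T$ from each $v\ne s$ to $s$.

We maintain a demand $D$ and a set of \emph{live} vertices. A live vertex $v$ keeps some of its paths \emph{active}, and has a \emph{prefix}, starting at $v$, of each active path. The \emph{load} of an edge is the number of such prefixes that contain it. After $j$ stages the following will hold.
\begin{itemize}
\item[(I1)] Only live vertices have nonempty demands, and $D$ has size at most $r/64$.
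\item[(I2)] Every edge has load at most $16T$.
\item[(I3)] Every live vertex has made $jr/4$ one-edge extensions of prefixes, and has deactivated at most $jr/(16T)$ paths.
\end{itemize}
Initially all vertices other than $s$ are live, all paths are active, and all prefixes have length zero. Starting from the full demand, $\lceil\log_2(128T)\rceil$ applications of Lemma~\ref{lem:halve} establish (I1).

A vertex can make at most $rT$ extensions. By (I3), a vertex that is live after $j$ stages therefore has $j\le4T$, and has at least $3r/4$ active paths. A stage consists of the two steps below.

\begin{lemma}[Advancing]\label{lem:advance}
Assume (I1)--(I3). We can discard some live vertices, and extend $r/4$ prefixes of every remaining live vertex by one edge each, so that all loads are at most $18T$. Moreover, $D$ reduces in $O(T)$ rounds to a demand of size at most $17r$ on the remaining live vertices.
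\end{lemma}

\begin{proof}
If at least $r/4$ prefixes of $v$ already reach $s$, then $v$ receives its demand from $s$ along distinct prefixes and is discarded. By (I2) and (F4), all such vertices are served in $O(T)$ rounds.

Every other live vertex has at least $r/2$ prefixes that can be extended. The \emph{next arc} of a prefix is the next edge of its path, directed along the path. The next arcs of one vertex are distinct. Give every arc $T$ free \emph{slots}, and scan these vertices in any order. If at least $r/4$ next arcs of $v$ have a free slot, then $v$ takes a slot on exactly $r/4$ of them and remains live. Otherwise $v$ is \emph{blocked} and is discarded. At the end of the step, each prefix with a slot is extended. An edge gains at most $2T$ prefixes, so the load bound holds.

It remains to serve the blocked vertices. Here we use the prefixes as they were at the start of the step. Form a bipartite graph $H$ between the blocked vertices and the arcs with no free slot, joining $v$ to $w$ if $w$ is a next arc of $v$. The edge $vw$ stands for the prefix from $v$ to the tail of $w$, and sending a packet to $w$ means sending it to that tail. Put $d=r/16$. Each blocked vertex has degree at least $4d$ in $H$.

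\emph{Sharing each packet.}
Process the packets $c\in[k]$ one at a time. For each blocked $v$ with $c\in D_v$, select $2d$ unmarked edges of $H$ at $v$, and apply Lemma~\ref{lem:stars} to the selected edges. Mark with $c$ the edges between stars and their centers. For every vertex with a parent, also mark the two edges joining it and its parent to a shared neighbor. A vertex gets at most five marked edges per packet in its demand. Since $5r/64\le2d$, there are always enough unmarked edges. No edge is marked with two packets.

\emph{Bringing each packet to its stars.}
Let each star, for each packet, pick a member $v$ with probability proportional to $y_v$, and then a uniformly random $w\in N'(v)$. Call $vw$ the \emph{entry edge} of the star. An edge $vw$ is picked at most $|D_v|/d\le1$ times in expectation. By parts (a) and (b) of Lemma~\ref{lem:stars}, an arc $w$ is picked at most $2/d$ times per packet in expectation, and so at most $2k/d\le64T$ times overall. These probabilities form a fractional flow from stars, through edges of $H$, to arcs. By integrality, we can choose entry edges so that each edge of $H$ is chosen at most once and each arc at most $64T$ times.

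Divide the packets needed at an arc $w$ among the holders of its $T$ slots, at most $64$ per slot, and add them to the demands of these holders. A remaining live vertex then demands at most $r/64+64\cdot r/4\le17r$ packets.

\emph{The schedule.}
Once the new demand is met, the packets travel in six phases:
\[
  \text{slot holder}\to\text{arc}\to\text{entry member}\to\text{center}\to\text{star}\to\text{shared neighbors}\to\text{children}.
\]
A prefix carries at most $64$ packets in the first phase and at most one in each later phase. Prefixes have length at most $T$, and at most $16T$ of them contain any edge. By (F4), each phase takes $O(T)$ rounds. Afterwards every blocked vertex holds its demand.
\end{proof}

\begin{lemma}[Thinning]\label{lem:thin}
Suppose all loads are at most $18T$, and $D$ is a demand of size at most $17r$ on the live vertices. We can discard some live vertices, and deactivate at most $r/(16T)$ paths of each remaining one, so that all loads are at most $16T$. Moreover, $D$ reduces in $O(T)$ rounds to a demand of size at most $r/64$ on the remaining live vertices.
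\end{lemma}

\begin{proof}
Let $S$ be the set of live vertices. Apply Lemma~\ref{lem:group} with $j=9$ to $r$ copies of $S\cup\{s\}$. Every $v\in S$ lies in $r$ groups, and the groups without $s$ have at least $512$ members. Let each vertex of $S$ \emph{survive} independently with probability $1/16$. A vertex $v\in S$ owns events of two kinds.
\begin{itemize}
\item For each edge $e$ on a prefix of $v$, the event that more than $16T$ of the vertices with a prefix on $e$ survive. We then call $e$ \emph{overloaded}. This event has weight $16T/r$.
\item For each group of $v$ without $s$, the event that no member survives. This event has weight $2/r$.
\end{itemize}
We verify~\eqref{eq:lll} for a vertex $u\in S$, with $\eta=1/32$.

An event of the first kind involves at most $18T$ vertices and has probability at most $2^{18T}16^{-16T}=2^{-46T}$. The prefixes of $u$ contain at most $rT$ edges, and each gives at most $18T$ events. The contribution of the first kind is thus at most
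\[
  rT\cdot18T\cdot\frac{16T}{r}\cdot2^{-46T}\cdot2^{18T}=288\,T^3\,2^{-28T}\le\frac1{64}.
\]
A group of size $g$ without $s$ gives $g$ events of the second kind, each of probability $(15/16)^g$. Since $\frac{15}{16}\cdot\frac{33}{32}\le e^{-1/32}$, the contribution of the second kind is at most
\[
  r\cdot\frac2r\cdot\max_{g\ge512}g\,e^{-g/32}=1024\,e^{-16}\le\frac1{64}.
\]

Fix an outcome given by Lemma~\ref{lem:lll}, and discard the vertices that do not survive. The prefixes of a survivor contain fewer than $r/(16T)$ overloaded edges. Deactivate each path whose prefix contains such an edge. As the paths of a vertex are edge-disjoint, it loses fewer than $r/(16T)$ paths. All loads are now at most $16T$.

More than $r/2$ of the groups of a discarded vertex $v$ contain $s$ or a survivor. Divide $D_v$ among these groups, at most $34$ packets per group. In each group, these packets will be sent to $v$ by $s$ or by a survivor; in the latter case we add them to the demand of that survivor. The subgraph of a group carries at most $34\cdot3^9$ such deliveries. By Lemma~\ref{lem:group} and (F4), all deliveries take $O(T)$ rounds. The new demand has size at most $(17+34\cdot3^9)r$, and a constant number of applications of Lemma~\ref{lem:halve} brings it down to $r/64$.
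\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:advance} followed by Lemma~\ref{lem:thin} preserves (I1)--(I3) and costs $O(T)$ rounds. After $4T+1$ stages no vertex is live, so the demand is empty. Executing all the reductions in reverse order, starting with only $s$ informed, completes the broadcast in
\[
  \lceil\log_2(128T)\rceil\cdot O(T)+(4T+1)\cdot O(T)=O(T^2)
\]
rounds. All implied constants are absolute.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Since $\Coded=\tau$, Theorem~\ref{thm:upper} gives $\Route\le CT^2$ and $\Route/\Coded\le CT$ whenever $\Coded\le T$. For $T\ge17$, Theorem~\ref{thm:lower} with $h=\lfloor(T-1)/8\rfloor$ gives both lower bounds.
\end{proof}

\appendix

\section{Directed networks}\label{app:directed}

The example in the introduction is the combination network, a standard source of coding gaps for directed multicast (see, e.g.,~\cite{Jaggi05}). Stacking such networks makes every relay a receiver.

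\begin{proof}[Proof of Theorem~\ref{thm:directed}]
Put $k=R^2+1$. Let $A_0$ be a complete directed graph on $k+1$ vertices. For $0\le i<R$ and every $k$-element set $X\subseteq A_i$, the layer $A_{i+1}$ contains $k^{R+1}$ new vertices, each with an arc from every vertex of $X$. The source has an arc to every vertex of every layer.

For coding, regard the packets as the coefficients of a polynomial of degree less than $k$ over the field with $2^B\ge n$ elements. In round one, the source sends each vertex the value of this polynomial at a point of its own. In round two, every vertex forwards its value. Each vertex other than $s$ has $k$ in-neighbors besides $s$, and recovers the polynomial by interpolation.

Now fix a routing scheme. We show that for each $i\le R$ there is a $k$-element set $X_i\subseteq A_i$ whose vertices together hold at most $iR$ distinct packets after round $i$. For $i=0$ any set will do. Given $X_i$ with $i<R$, consider the $k^{R+1}$ vertices of $A_{i+1}$ created for it. In the first $R$ rounds the source sends each of them one of $k^R$ sequences of packets. Let $X_{i+1}$ consist of $k$ vertices that get the same sequence. After round $i+1$, they hold only packets from this sequence and packets held in $X_i$ after round $i$. There are at most $(i+1)R$ of these.

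After $R$ rounds, the vertices of $X_R$ hold at most $R^2<k$ packets, so the broadcast is not complete.
\end{proof}

\end{document}
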